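# SEMIDEFINITE PROGRAMMING PROBLEMS WITH POLYNOMIAL DECISION RULES ON BOUNDED PARAMETER SETS: FINITE REGULARISATION, DECIDABILITY AND STRONG DUALITY

Claude

*Autonomous unpublished manuscript*

We study linear matrix inequalities that depend polynomially on a parameter from a bounded semialgebraic set of any dimension. Some unknowns are constants, and the others are polynomials of unrestricted degree in the parameter. The data are real algebraic numbers, and no constraint qualification is assumed. We give a finite algorithm that decides feasibility and transforms a feasible problem into an equivalent one satisfying a uniform Slater condition. When the optimal value is finite, this yields a dual problem with zero gap and attained optimum. When the linear objective has algebraic coefficients and involves only the constant unknowns, the algorithm also computes the optimal value and decides whether it is attained. The results hold for all semialgebraic families of convex constraint sets, which must be closed for the dual formulation. They rest on a local-global principle for immobile indices over function fields. No complexity bound is claimed.

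***Keywords:*** parameter-dependent linear matrix inequality; semi-infinite programming; polynomial decision rule; immobile index; regularisation; strong duality; decidability.

## Introduction

Robust control, adjustable robust optimisation and time-varying optimisation lead to semidefinite programming (SDP) problems whose constraints must hold for all values of a parameter $t$, and in which some unknowns may depend on $t$ [1–3]. The usual approach is to look for polynomial unknowns of increasing degree.

This approach is justified under a constraint qualification. Bliman [1] proved that a matrix inequality that is *strictly* solvable at every point of a compact parameter set has a polynomial solution. The approximation theorem of Ahmadi and El Khadir [3] also assumes strict feasibility. Without this assumption, pointwise solvability can still be tested (see [4] for generic data), and so can solvability in any fixed degree. Neither test shows whether the search through all degrees will ever succeed.

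For a single SDP problem, constraint qualifications can be dispensed with. Facial reduction [5] restores the Slater condition, and Ramana's dual [6] closes the duality gap. Kostyukova and Tchemisova [7] obtain both effects from *immobile indices*, which label the constraints that are active on the whole feasible set, and they suggest applying this concept to other classes of problems. Their procedure is finite because every step lowers a dimension. For polynomial unknowns, the steps produce a descending chain of modules, and such a chain need not stop.

The closest decidability results known to us concern scalar conditions. Acquistapace, Andradas and Broglia [8] decide whether two semialgebraic sets can be separated by a polynomial. This is the case of one unknown subject to sign conditions. Wagner [9] decides whether a finitely generated quadratic module is Archimedean.

For problems with real algebraic data, a bounded parameter set and any number of parameters and unknowns, our aims are:

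1) to prove a local-global principle that locates the immobile indices, and to compute them (theorems 1 and 2);

2) to build a finite regularisation procedure, which in particular decides feasibility (theorems 3 and 4);

3) to derive a strong dual problem without constraint qualifications (theorem 5).

## Problems with polynomial decision rules: statement and basic definitions

Let $k$ be the field of real algebraic numbers, $t=(t_1,\dots,t_s)$ and $R=k[t]$. All semialgebraic sets are given by formulas with coefficients in $k$, so they can be interpreted over any real closed field. We freely use Tarski's quantifier elimination [10] and the standard algorithms for polynomial ideals and modules [11].

Let $T\subset\mathbb R^s$ be a non-empty semialgebraic set, and let $X(t)\subset\mathbb R^n$, $t\in T$, be convex sets with a semialgebraic graph. Fix $0\le q\le n$, and call $x\in\mathbb R[t]^n$ *admissible* if its first $q$ components are constant. Given a linear functional $c$, consider the problem

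$$\inf_{x\ \text{admissible}} c(x),\quad\text{s. t. } x(t)\in X(t)\ \ \forall t\in T. \tag{1}$$

The principal case is

$$X(t)=\Big\{\xi\in\mathbb R^n:\ A_0(t)+\sum_{j=1}^n\xi_jA_j(t)\succeq0\Big\} \tag{2}$$

with symmetric polynomial matrices $A_j$. If $T$ is a point, this is the problem treated in [7].

The following examples show two obstructions to feasibility.

**Example 1.** On $T=[0,1]$ consider the constraints

$$\begin{pmatrix}x&t\\ t&tx\end{pmatrix}\succeq0,\qquad \begin{pmatrix}1&x\\ x&4t\end{pmatrix}\succeq0,$$

that is, $\sqrt t\le x(t)\le2\sqrt t$. They have a continuous solution. They have no rational solution, since it would vanish to order $1/2$ at the origin.

**Example 2.** Require $x\ge t_2^2$ on $[1,2]\times[-1,1]$ and $t_2x\ge t_2^2$ on $[3,4]\times[-1,1]$. Each rectangle admits a polynomial solution. A common one would vanish along $t_2=0$ to an order that is both even and odd. Obstructions of this kind appear in [8].

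A *cone family* is a semialgebraic set $K\subset\mathbb R^s\times\mathbb R^n$ whose fibres $K(t)$ are convex cones containing $0$. The fibres need not be closed.

Let $H\supset k$ be a field, and fix a parameter value $\theta\in H^s$. For an ordering $P$ of $H$, denote by $K_P$ the cone $K(\theta)$ interpreted over the real closure of $(H,P)$. Put

$$C_K(H)=\{x\in H^n:\ x\in K_P\text{ for all orderings }P\}.$$

We call $\tau\in H^n$ an *immobile index* of $K$ over $H$ if $\tau^\top x=0$ for all $x\in C_K(H)$. Thus an index is identified with the linear constraint that it defines. We call $K$ *regular over* $H$ if some $x\in H^n$ lies in $\operatorname{int}K_P$ for all $P$. If $H$ has no ordering, then $C_K(H)=H^n$ and $K$ is regular.

In the real closure of $(H,P)$, define

$$\delta_P(x)=\max\{a^\top x:\ \|a\|=1,\ a^\top\xi\le0\ \ \forall\xi\in K_P\},\qquad\max\varnothing=-\infty .$$

This function is subadditive and positively homogeneous, satisfies $\delta_P(x)\le\|x\|$, and is negative exactly on $\operatorname{int}K_P$.

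The orderings of $H$ form a compact space. A first-order condition on the real closure, with parameters in $H$, defines an open and closed subset of this space [10].

**Lemma 1.** *The following statements hold:*

*1) $K$ is regular over $H$ if and only if its only immobile index is $0$. In this case some $x\in H^n$ satisfies $\delta_P(x)\le-2$ for all $P$;*

*2) let $\Psi(y)$ be a formula of ordered fields and let $d\ge0$. One formula of fields expresses the property "$\Psi(y)$ holds in every real closure of $H$" in all fields $H$ of transcendence degree at most $d$ over $k$, and in their elementary extensions.*

P r o o f. 1) If $C_K(H)$ contains a basis of $H^n$, the sum of this basis is interior to every $K_P$.

Conversely, let $\delta_P(x)<0$ for all $P$. For each $P$ there is $a\in H$ with $\delta_P(a^2x)\le-2$. By compactness, multiplying $x$ by a finite sum of such squares gives $\delta_P(x)\le-2$ for all $P$. Then $x\pm e_i\in C_K(H)$ for all coordinate vectors $e_i$, so $C_K(H)$ spans $H^n$.

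2) The negation of $\Psi$ is equivalent to a finite disjunction of systems $f_0=0,\ f_1>0,\dots,f_r>0$. No ordering satisfies such a system if and only if $f_0\ne0$, or $f_1\cdots f_r=0$, or

$$-1=\sum_{e\in\{0,1\}^r}\sigma_ef_1^{e_1}\cdots f_r^{e_r}$$

for some sums of squares $\sigma_e$. By Pfister's theorem [12, ch. XI], every sum of squares in the fields in question is a sum of $2^d$ squares. ∎

## Immobile indices over function fields

In this section $F$ is a finitely generated extension of $k$ of transcendence degree $d$, and $\theta\in F^s$. Constants occurring in the description of $K$ are treated as further entries of $\theta$.

All valuations are trivial on $k$. A valuation is *divisorial* if it is the order of vanishing along a prime divisor on a smooth model of $F$. An ordering is *compatible* with a valuation $w$ if the valuation ring is convex. We use three standard facts [13]:

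- the compatible orderings are exactly those that extend to the henselisation $F_w^h$;
- in every ordering of a henselian field, the elements of the maximal ideal are infinitesimal;
- if $w$ has rank one, then $F$ is dense in $F_w^h$.

**Lemma 2.** *Let $d\ge1$. If $K$ is not regular over $F$, then it is not regular over $F_w^h$ for some valuation $w$ of rank one.*

P r o o f. Put

$$Q=\{\lambda\in F:\ \text{there is }x\in F^n\text{ with }\delta_P(x)\le\lambda\text{ for all }P\}.$$

This set contains $1$ and is closed under addition and under multiplication by squares. By assumption, $-1\notin Q$. Hence $Q$ lies in a semiordering $S$, that is, a set with the same properties and with $S\cup-S=F$, $S\cap-S=\{0\}$. Either $S$ is an archimedean ordering, or there is a non-trivial valuation whose maximal ideal $\mathfrak m$ satisfies $1+\mathfrak m\subset S$ [14, sections 5.1 and 5.3].

For $x\in F^n$, consider the compact set $B(x)=\{P:\delta_P(x)>-1\}$. For a sum of squares $\sigma\in F$ we have

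$$\sigma\ge1+\|x\|\ \text{ in all }P\in B(x)\quad\Longrightarrow\quad\sigma-1\in Q. \tag{3}$$

*Case 1: there is such a valuation.* Its rank is finite. Passing to its coarsening $w$ of rank one only shrinks $\mathfrak m$, so we may assume that $\mathfrak m$ is the maximal ideal of $w$.

Suppose that $K$ is regular over $F^h_w$. Approximate the vector from lemma 1 by $x\in F^n$ modulo the maximal ideal. Then no ordering in $B(x)$ is compatible with $w$.

The ideal $\mathfrak m$ is unbounded in every $P\in B(x)$. Otherwise the valuation ring would be bounded, and its convex hull would be a proper subring of $F$. Since the rank is one, this hull would equal the valuation ring, and $P$ would be compatible.

By compactness, some sum of squares $\sigma\in\mathfrak m$ satisfies the premise of (3). Then both $\sigma-1$ and $1-\sigma$ belong to $S$, which is impossible.

*Case 2: $S$ is an archimedean ordering.* Suppose that $\operatorname{int}K_S\neq\varnothing$, and choose $x\in\mathbb Q^n$ with $S\notin B(x)$. For $P\in B(x)$, take $b\in F$ positive in $S$ and negative in $P$. For a rational $r>0$ close to $b$ in $S$, the element $a=2(1-b/r)$ satisfies $|a|<1/2$ in $S$ and $a>2$ in $P$. Finitely many such elements $a_i$ cover $B(x)$. For large $l$, the sum $\sigma=\sum a_i^{2l}$ satisfies the premise of (3), while $\sigma-1$ is negative in $S$. This contradiction shows that $\operatorname{int}K_S=\varnothing$.

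By quantifier elimination, there are finitely many $f_i\in F$, positive in $S$, such that $\operatorname{int}K_P=\varnothing$ whenever all $f_i$ are positive in $P$. The Artin–Lang theorem gives a $k$-place $F\to k\cup\{\infty\}$ at which all $f_i$ are finite and positive. This place is non-trivial, since $d\ge1$. Let $w$ be its coarsening of rank one. An ordering $P$ compatible with the place extends to $F_w^h$ and has $\operatorname{int}K_P=\varnothing$. ∎

We need two results on henselian valued fields of residue characteristic zero [15].

The Ax–Kochen–Ershov theorem states that an extension of such fields is elementary if the extensions of the residue fields and of the value groups are elementary.

The second result involves an *angular component*. This is a multiplicative map $\operatorname{ac}$ to the residue field that vanishes only at $0$ and agrees with the residue map on units. Let $\varphi(\theta,\gamma)$ be a formula of valued fields, with $\theta$ in the field and $\gamma$ in the value group. Pas's theorem [16] gives an equivalence

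$$\varphi(\theta,\gamma)\iff\bigvee_l\Big(\rho_l\big(\operatorname{ac}g(\theta)\big)\wedge\psi_l\big(w(g(\theta)),\gamma\big)\Big), \tag{4}$$

valid in all such fields with an angular component. Here the disjunction is finite, $g$ is a tuple of integer polynomials, the $\rho_l$ are formulas of the residue field, and the $\psi_l$ are formulas of the value group. The theory of these fields is recursively axiomatised, so (4) can be found by enumerating proofs.

**Theorem 1** [local-global principle]. *Let $d\ge1$. A cone family is regular over $F$ if and only if it is regular over $F^h_w$ for every divisorial valuation $w$.*

P r o o f. Regularity passes to field extensions, which proves necessity. For sufficiency, lemma 2 reduces the task to proving regularity over $H=F_w^h$ for an arbitrary $w$ of rank one.

Let $H^*$ be an $\aleph_1$-saturated elementary extension of the valued field $H$, with value group $\Gamma^*$ and maximal ideal $\mathfrak m^*$. It has a multiplicative cross-section $\chi$ with $w(\chi(\gamma))=\gamma$ [15]. Define $\operatorname{ac}(a)$ as the residue of $a/\chi(w(a))$.

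By lemma 1, regularity is expressed by a formula $\varphi(\theta)$. We construct a $k$-embedding $\iota:F\to H^*$ with two properties:

(a) $\varphi(\theta)$ and $\varphi(\iota\theta)$ are equivalent in $H^*$;

(b) $\iota$ extends to the henselisation of $F$ at a divisorial valuation.

By (b) and the hypothesis, $\varphi(\iota\theta)$ holds in $H^*$. By (a), $\varphi(\theta)$ then holds in $H^*$, and hence in $H$.

*Choice of coordinates.* Write $\varphi$ in the form (4). The value group of $H$ is archimedean. Its theory therefore eliminates quantifiers in terms of linear inequalities and congruences, with a constant for the least positive element if the group is discrete [17]. In the discrete case, fix a uniformiser $\varpi\in F$.

Each $\psi_l(w(g(\theta)))$ becomes a Boolean combination of conditions "$w(h)\ge0$" and "$w(h)$ is divisible by $e$". Here $h$ is a Laurent monomial in the non-zero $g_i(\theta)$ and, in the discrete case, $\varpi$. Let $\mathcal H\subset F^\times$ be the finite set consisting of these monomials, the non-zero $g_i(\theta)$ and $\varpi$. Let $m\ge1$ be a common multiple of the moduli $e$.

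By Hironaka's theorem [18], $F$ has a smooth projective model on which every $h\in\mathcal H$ is a morphism to $\mathbb P^1$, and on which the divisors of these functions together have simple normal crossings. Let $A$ be the local ring at the centre of $w$. It has regular parameters $z_1,\dots,z_r$, $r\ge1$, such that every $h\in\mathcal H$ has the form

$$h=(\text{unit})\cdot z^\alpha,\qquad\text{with all }\alpha_j\ge0\text{ or all }\alpha_j\le0. \tag{5}$$

In the discrete case, we can number the parameters so that $\varpi=(\text{unit})\cdot z_1$. Choose $u_1,\dots,u_{d-r}\in A$ lifting a transcendence basis of the residue field of $A$. Then $(z,u)$ are étale coordinates at the centre.

*Construction of $\iota$.* Put $z_1'=z_1$ and $z_j'=z_j\chi(m\gamma_j)$ for $j\ge2$. By saturation, the $\gamma_j>0$ can be chosen so that $w(z_j')$ exceeds all integer multiples of $w(z'_{j-1})$. Hensel's lemma gives a $k$-homomorphism $\iota$ from $A$ to the valuation ring of $H^*$ such that

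$$\iota z=z',\qquad\iota u=u,\qquad\iota f\equiv f\pmod{\mathfrak m^*}\quad\forall f\in A.$$

We claim that, if $f\in A$ and $f\notin(z_{j+1},\dots,z_r)$, then $w(\iota f)$ is a non-negative integer combination of $w(z_1'),\dots,w(z_j')$. For $j=0$, the element $f$ is a unit and the claim is clear. For $j\ge1$, write

$$f=z_j^\beta f_1+f_2,\qquad f_1\notin(z_j,\dots,z_r),\quad f_2\in(z_{j+1},\dots,z_r).$$

By induction, the image of the first term has a value of the required form. The image of the second term has a larger value. The claim follows.

Taking $j=r$, we see that $\iota$ is injective, so it extends to $F$. Coarsen the valuation of $H^*$ by the convex subgroup generated by $w(z'_{r-1})$, or by the zero subgroup if $r=1$. The coarsening is henselian, and by the claim it pulls back to $\operatorname{ord}_{z_r}$. This proves (b).

By (5), for $h\in\mathcal H$ we have $\iota h/h\in(1+\mathfrak m^*)\chi(m\Gamma^*)$, and the values $w(h)$ and $w(\iota h)$ have the same sign. In the discrete case, also $w(\iota\varpi)=w(\varpi)$. Thus $\iota$ preserves all angular components, inequalities and congruences that occur in (4). This proves (a). ∎

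We now show that immobility at a divisor has a finite certificate, which involves one parameter fewer.

Let $V$ be a smooth irreducible affine $k$-variety of dimension $d\ge1$, with function field $E$, and let $\theta\in E^s$. Let $z\in k[V]$ generate a non-zero prime ideal, and put $w=\operatorname{ord}_z$. Let $\mathcal O$ be the valuation ring of $H=E_w^h$. Choose $u=(u_1,\dots,u_{d-1})$ in $k[V]$, algebraically independent modulo $z$. For $m\ge1$, define

$$C_m=\{x\in\mathcal O^n:\ \text{for every }P\text{ there is }\lambda\in k(u)\text{ with }\operatorname{dist}(x,K_P)\le\lambda|z|^m\}.$$

The residue field of $\mathcal O$ is finite over $k(u)$. Hence, in every ordering, each element of $\mathcal O$ is bounded by an element of $k(u)$. It follows that membership in $C_m$ depends only on $x$ modulo $z^m$.

**Lemma 3.** *Let $K$ have closed fibres, and let $\tau\in(E\cap\mathcal O)^n$. Then:*

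*1) one can compute $\nu\ge0$ such that $\tau$ is an immobile index over $H$ if and only if, for some $m>\nu$,*

$$\tau^\top x\equiv0\pmod{z^{\nu+1}}\quad\forall x\in C_m; \tag{6}$$

*2) if $b_1,\dots,b_N\in(E\cap\mathcal O)^n$ represent a $k(u)$-basis of $(\mathcal O/z^m)^n$, one can compute a cone family $K'$ with $d-1$ parameters such that, for $\xi\in k(u)^N$,*

$$\sum_j\xi_jb_j\in C_m\iff\xi\in C_{K'}(k(u)).$$

*Here $K'$ is taken at the parameter value $u$.*

P r o o f. 1) By lemma 1, the statement "there is $x\in C_K(H)\cap\mathcal O^n$ with $w(\tau^\top x)=\gamma$" is a formula in $(\theta,\tau,\gamma)$. Write it in the form (4), using the angular component defined by $z$. The values $w(g(\theta,\tau))$ can be computed, so each $\psi_l$ becomes an explicit formula of Presburger arithmetic in $\gamma$. For each $\psi_l$ that has a non-negative integer solution, find the least one. Let $\nu$ be the maximum of these numbers and $0$.

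Suppose that $\tau$ is not immobile. Multiplying a witness by an even power of $z$, we see that one of the disjuncts holds for some $\gamma\ge0$. Since $\rho_l$ does not involve $\gamma$, the same disjunct holds for some $\gamma\le\nu$. As $C_K(H)\cap\mathcal O^n\subset C_m$, condition (6) fails for every $m$.

Conversely, suppose that for every $m>\nu$ there is $x_m\in C_m$ with $w(\tau^\top x_m)\le\nu$. Then $\operatorname{dist}(x_m,K_P)\le|z|^{m-1}$ for all $P$. Let $H^*$ be a non-principal ultrapower of $H$, with valuation ring $\mathcal O^*$, and let $x^*$ be the class of the sequence $(x_m)$. By lemma 1,

$$w(\tau^\top x^*)\le\nu,\qquad\operatorname{dist}(x^*,K_P)\le|z|^j$$

for all $j\in\mathbb N$ and all orderings $P$ of $H^*$.

The ring $\mathcal O^*[1/z]$ is a henselian valuation ring. It contains $H$, and its maximal ideal is $\bigcap_jz^j\mathcal O^*$. Therefore it has a subfield $H'\supset H$ that maps isomorphically onto its residue field. Under $w$, the field $H'$ is henselian and has value group $\mathbb Z$. Its residue field is the ultrapower of the residue field of $H$. By the Ax–Kochen–Ershov theorem, $H'$ is an elementary extension of $H$.

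Let $x'\in (H')^n$ be congruent to $x^*$ modulo $\bigcap_jz^j\mathcal O^*$. Then $\tau^\top x'\ne0$. Every ordering $P$ of $H'$ extends to $H^*$ by the Baer–Krull theorem [13], so

$$\operatorname{dist}(x',K_P)\le2|z|^j\quad\forall j\in\mathbb N.$$

Every positive element of the real closure of $H'$ exceeds some $|z|^j$. Hence the distance is zero. Since the fibres are closed, $x'\in C_K(H')$. By lemma 1 and elementarity, some $x\in C_K(H)$ has $\tau^\top x\neq0$.

2) For $v\in\mathbb R^{d-1}$, let $V_v$ be the set of real points of $V$ at which $u=v$. Let $K'(v)$ consist of those $\xi\in\mathbb R^N$ for which the function

$$a\longmapsto|z(a)|^{-m}\operatorname{dist}\Big(\sum_j\xi_jb_j(a),\,K(\theta(a))\Big),$$

considered on the part of $V_v$ where it is defined, is bounded near every zero of $z$ in $V_v$. This is a first-order definition. The distance to a convex cone is sublinear, so $K'$ is a cone family.

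Fix an ordering of $k(u)$ with real closure $\Omega$, and interpret the definition over $\Omega$ at $v=u$. Then $V_u$ is a smooth curve. Its half-branches at the zeros of $z$ correspond to the orderings of $E$ that extend the fixed ordering and are compatible with $w$. A semialgebraic condition holds in such an ordering exactly when it holds on an initial segment of the half-branch [10]. Every element of $\Omega$ is bounded by an element of $k(u)$. Letting the ordering of $k(u)$ vary, we obtain the asserted equivalence. ∎

**Theorem 2.** *Given a finitely generated extension $F$ of $k$, a point $\theta\in F^s$ and a cone family $K$, one can compute the linear span of $C_K(F)$, and hence all immobile indices over $F$.*

P r o o f. We use induction on $d$. If $d=0$, then either $F=k$ and Tarski's algorithm applies, or $F$ has no ordering.

Let $d\ge1$, and let $\bar K$ be the fibrewise closure of $K$. Run two searches in parallel.

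*The first search* looks for $x\in F^n$ interior to all $K_P$. For a given $x$, this property can be confirmed by finding the identities from the proof of lemma 1. If the search succeeds, the span is $F^n$.

*The second search* enumerates:

- pairs $(V,z)$ as in lemma 3, with $\dim V=d$;
- $k$-embeddings $F\to E=k(V)$;
- non-zero vectors $\tau\in(E\cap\mathcal O)^n$ and integers $m>\nu$.

It tests (6) for the family $\bar K$. The congruence in (6) is $k(u)$-linear in $x$ modulo $z^m$, so it suffices to check it on the span of $C_m$ modulo $z^m$. This span is computable by lemma 3 and the induction hypothesis.

If a test succeeds, then $\tau$ annihilates $C_{\bar K}(H)\supset C_K(F)$. Thus $C_K(F)$ lies in the proper subspace $\{x\in F^n:\tau^\top x=0\}$. Choose a basis matrix $W$ of this subspace and append its entries to $\theta$. Then restart with the cones $\{\eta:W\eta\in K(\theta)\}$. There are at most $n$ restarts.

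It remains to show that one of the searches succeeds. If the first one does not, then $K$ is not regular over $F$. Neither is $\bar K$, because a convex set and its closure have the same interior. By theorem 1 and lemma 1, $\bar K$ has a non-zero immobile index $\tau$ over $F^h_w$ for some divisorial $w$. We may scale $\tau$ to be integral. The field $E=F(\tau)$ is finite over $F$, the valuation is divisorial on $E$, and $E_w^h=F_w^h$. By lemma 3, the second search succeeds. ∎

Lemma 2 adapts the semiordering argument behind the Bröcker–Prestel principle [14]. Reduction to geometric valuations, followed by induction on the dimension, is the strategy of [8; 9], and [9] also uses the Ax–Kochen–Ershov theorem. The ultrapower argument in lemma 3 is modelled on [19]. For scalar sign conditions, only the leading coefficient and the parity of the order along a divisor matter. For general convex constraints, several coefficients of several unknowns interact. Lemma 3 shows that they again satisfy convex semialgebraic constraints, and this closes the induction.

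## A finite regularisation procedure

A *section* of a cone family $K$ is a polynomial map $x$ with $x(t)\in K(t)$ for all $t\in\mathbb R^s$. Let $M\subset R^n$ be the module generated by the sections with coefficients in $k$. The real sections of bounded degree form a semialgebraic set, which lies in the real span of its $k$-points. Hence every real section belongs to $M\otimes_k\mathbb R$.

By Hilbert's basis theorem, $M$ is generated by sections of some finite degree. The difficulty is to recognise that this degree has been reached. For this purpose we approximate $M$ from above.

Let $N\supset M$ be a submodule of $R^n$, generated by the columns of $G\in R^{n\times m}$. Define two cone families:

$$K_G(t)=\{\eta\in\mathbb R^m:G(t)\eta\in K(t)\},$$

$$L_G(t)=\{\eta\in\mathbb R^m:\operatorname{dist}(\eta,K_G(t'))\to0\text{ as }t'\to t\},$$

where $t'=t$ is allowed in the limit. The passage to $L_G$ is one step of the Glaeser refinement used for continuous solutions of linear equations [20]. Every section of $K_G$ is a section of $L_G$, and

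$$\eta\in\operatorname{int}L_G(t)\iff(t,\eta)\in\operatorname{int}K_G. \tag{7}$$

To prove the forward implication, take a simplex in $L_G(t)$ with $\eta$ in its interior. For $t'$ near $t$, the convex set $K_G(t')$ contains points near all vertices of this simplex, and therefore contains a fixed ball around $\eta$. The converse is immediate.

For a prime ideal $\mathfrak p\subset R$, let $F_{\mathfrak p}$ be the fraction field of $R/\mathfrak p$. A bar denotes reduction modulo $\mathfrak p$, and we take $\theta=\bar t$. Put

$$\Phi_{\mathfrak p}(N)=\{Gy:\ y\in R^m,\ \tau^\top\bar y=0\text{ for all immobile indices }\tau\text{ of }L_G\text{ over }F_{\mathfrak p}\}.$$

By theorem 2, this module is computable.

**Lemma 4.** *The following statements hold:*

*1) $M\subset\Phi_{\mathfrak p}(N)\subset N$. The module $\Phi_{\mathfrak p}(N)$ is independent of $G$ and monotone in $N$;*

*2) if $\mathfrak p$ is a minimal prime of the support of $N/M$, then $\Phi_{\mathfrak p}(N)_{\mathfrak p}\ne N_{\mathfrak p}$.*

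P r o o f. 1) Let $Gy$ be a section of $K$ with $y\in R^m$. Then $y$ is a section of $L_G$, and Tarski's transfer principle gives $\bar y\in C_{L_G}(F_{\mathfrak p})$. This proves $M\subset\Phi_{\mathfrak p}(N)$. The other inclusion is clear.

If $G_1=G_2W$ for a polynomial matrix $W$, then $W(t)L_{G_1}(t)\subset L_{G_2}(t)$ by continuity. Hence $\bar W$ maps $C_{L_{G_1}}(F_{\mathfrak p})$ into $C_{L_{G_2}}(F_{\mathfrak p})$. This gives monotonicity and independence of $G$.

2) The module $M'=\{y\in R^m:Gy\in M\}$ is generated by the sections of $K_G$, and $R^m/M'\cong N/M$. It suffices to prove that $L_G$ is not regular over $F_{\mathfrak p}$. Indeed, a non-zero immobile index $\tau$ annihilates $M'\supset\ker G$. It therefore defines a non-zero homomorphism $N\to F_{\mathfrak p}$, $Gy\mapsto\tau^\top\bar y$, that vanishes on $\Phi_{\mathfrak p}(N)$.

Suppose that $L_G$ is regular. Clearing denominators by a square, choose $y\in R^m$ such that $\bar y$ is interior in all orderings. There is $h\notin\mathfrak p$ such that

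$$y(t)\in\operatorname{int}L_G(t)\quad\text{at all real zeros }t\text{ of }\mathfrak p\text{ with }h(t)\ne0. \tag{8}$$

Otherwise the exceptional points would be Zariski dense in the variety of $\mathfrak p$, and would give an ordering of $F_{\mathfrak p}$ in which $\bar y$ is not interior. Since $\mathfrak p$ is minimal, we may also require $h$ to vanish on all other components of the support of $R^m/M'$.

Let $f$ be the sum of finitely many sections of $K_G$ that generate $M'$. Then $f(t)\in L_G(t)$ for all $t$. Outside the support, the values of these sections span $\mathbb R^m$, so $f(t)\in\operatorname{int}L_G(t)$ there. Together with (8), this shows that, whenever $h(t)\ne0$,

$$y(t)+\lambda f(t)\in\operatorname{int}L_G(t)\quad\text{for all sufficiently large }\lambda\ge0.$$

The infimum of such $\lambda$ is a semialgebraic function of $t$. By (7), it is locally bounded on $\{h\neq0\}$.

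A locally bounded semialgebraic function on a closed semialgebraic set has polynomial growth. Applying this to the graph of $1/h$, we find a power $\lambda$ of $2+\|t\|^2+h^{-2}$ that exceeds the infimum everywhere. Thus $y'=y+\lambda f$ has entries in $R[1/h]$ and satisfies $y'(t)\in\operatorname{int}L_G(t)$ on $\{h\ne0\}$.

The same argument gives another such power $\rho$ for which

$$\rho(t)y'(t)\pm e_i\in\operatorname{int}L_G(t)\subset K_G(t),\qquad h(t)\ne0,\quad i=1,\dots,m.$$

For large $l$, the maps $h^{2l}(\rho y'\pm e_i)$ are polynomial and vanish where $h=0$. Hence they are sections of $K_G$. Taking differences, we obtain $h^{2l}R^m\subset M'$. This is impossible, since $\mathfrak p$ belongs to the support and $h\notin\mathfrak p$. ∎

The procedure is as follows.

**Step #0.** Put $N_0=R^n$. Fix a computable sequence $\mathfrak p_1,\mathfrak p_2,\dots$ in which every prime ideal of $R$ occurs infinitely often.

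**Step #$j$, $j\ge1$.** Compute $N_j=\Phi_{\mathfrak p_j}(N_{j-1})$. By Tarski's algorithm, find a maximal $k$-linearly independent set of sections in $R^n$ of degree at most $j$. If these sections generate $N_j$, pass to the final step. Otherwise pass to step #$(j+1)$.

**Final step.** Return the sections just found.

**Theorem 3.** *For every cone family, the procedure stops and returns sections that generate $M$.*

P r o o f. We always have $M\subset N_j$, so any output is correct.

Let $N\supsetneq M$, and let $\mathfrak p$ be a minimal prime of the support of $N/M$. The module $(N/M)_{\mathfrak p}$ has finite length. By lemma 4, each application of $\Phi_{\mathfrak p}$ lowers this length while it is positive, and does not enlarge the support. After finitely many applications, the support is a strictly smaller closed set. Since $R$ is Noetherian, some finite composition of the operators $\Phi_{\mathfrak p}$ takes $R^n$ to $M$.

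The corresponding list of primes is a subsequence of $(\mathfrak p_j)$. By the first part of lemma 4, $N_j=M$ for all large $j$. For large $j$, the sections of degree at most $j$ also generate $M$. Hence the procedure stops. ∎

We return to problem (1). Introduce an additional coordinate with index $0$, and put

$$\hat K(t)=\{0\}\cup\{\lambda(1,\xi):\lambda>0,\ \xi\in X(t)\}\quad(t\in T),\qquad\hat K(t)=\mathbb R^{1+n}\quad(t\notin T).$$

An admissible $x$ is feasible exactly when $(1,x)$ is a section of $\hat K$.

**Theorem 4** [regularisation and exact solution]. *Let $T$ be bounded, and let $T$ and the convex sets $X(t)$ be semialgebraic over $k$. There is an algorithm that does the following.*

*1) It decides whether problem (1) is feasible.*

*2) In the feasible case, it returns $x^0\in R^n$, $G^0\in R^{n\times n'}$ and $q'\le n'$ with the following properties. Call $y\in\mathbb R[t]^{n'}$ admissible if its first $q'$ components are constant. Then $x^0+G^0y$ is admissible for every admissible $y$, every feasible solution of (1) has this form, and the uniform Slater condition holds:*

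$$x^0(t)+G^0(t)\eta\in X(t)\qquad\forall t\in T,\ \ \|\eta\|\le1. \tag{9}$$

*3) If $c(x)=c_1x_1+\dots+c_qx_q$ with $c_j\in k$, it computes the optimal value, which belongs to $k\cup\{\pm\infty\}$. It also decides whether this value is attained and, if so, returns an optimal solution.*

P r o o f. Let $\pi$ be the projection onto the coordinates $0,\dots,q$. Let $U\subset\mathbb R^{1+q}$ be the set of constant vectors of the form $\pi x$, where $x$ is a real section of $\hat K$. We maintain a subspace $\Lambda\supset U$ defined over $k$, starting with $\Lambda=\mathbb R^{1+q}$.

Apply theorem 3 to $K(t)=\hat K(t)\cap\pi^{-1}(\Lambda)$. Let the returned sections be the $m$ columns of $G$, and put

$$B=\pi G,\qquad\Lambda_1=\mathbb R^{1+q}\cap B\,\mathbb R[t]^m,\qquad D=\bigcap_{t\in\operatorname{cl}T}B(t)L_G(t).$$

The subspace $\Lambda_1$ is computable with Gröbner bases, and the convex cone $D$ is computable by quantifier elimination. Both lie in $\Lambda$. Both contain $U$, because every real section of $K$ equals $Gy$ for a real section $y$ of $L_G$.

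If $\Lambda_1\cap D$ does not span $\Lambda$, replace $\Lambda$ by its span and repeat. After at most $q+1$ replacements, $\Lambda_1=\Lambda$ and $D$ spans $\Lambda$. We show that then

$$\operatorname{ri}D\subset U\subset D, \tag{10}$$

where $\operatorname{ri}$ denotes the relative interior.

Since $\Lambda_1=\Lambda$, we can compute a polynomial matrix $J$ with $BJv=v$ for all $v\in\Lambda$. Put $\Pi=I-JB$, so that $B\Pi=0$. For $v\in\Lambda$, the solutions of $By=v$ are exactly the vectors $Jv+\Pi y'$. This holds both pointwise and for polynomial maps.

Let $v\in\operatorname{ri}D$. The columns of $G$ are sections, so $L_G(t)\supset\mathbb R^m_+$, and this cone has interior points. For $t\in\operatorname{cl}T$ we get

$$v\in\operatorname{ri}\big(B(t)L_G(t)\big)=B(t)\operatorname{int}L_G(t).$$

By (7), the set

$$\{(t,\eta):J(t)v+\Pi(t)\eta\in\operatorname{int}L_G(t)\}$$

is open. Its fibres over the compact set $\operatorname{cl}T$ are non-empty and convex. A partition of unity gives a continuous selection, and the Weierstrass theorem gives a polynomial selection with rational coefficients. Thus there is a polynomial $y^0$ with

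$$By^0=v,\qquad(t,y^0(t))\in\operatorname{int}K_G\quad\forall t\in\operatorname{cl}T. \tag{11}$$

The map $Gy^0$ is a section of $\hat K$, which proves (10).

1) By (10), problem (1) is feasible if and only if $D$ contains a vector with $v_0>0$. This is decidable.

2) Choose $v\in\operatorname{ri}D$ with entries in $k$ and $v_0=1$. By enumeration, find $y^0\in R^m$ satisfying (11), and put $(1,x^0)=Gy^0$. Let the $q'$ columns of a matrix $\Xi$ over $k$ form a basis of $\{v'\in\Lambda:v_0'=0\}$.

For $\varepsilon>0$, consider the block matrix $\varepsilon G\,(J\Xi\ \ \Pi)$. Its image under $\pi$ is $\varepsilon(\Xi\ \ 0)$. In particular, its row with index $0$ vanishes. Delete this row to obtain $G^0$. Then $x^0+G^0y$ is admissible whenever $y$ is admissible.

If $x$ is feasible, then $(1,x)=G\tilde y$ for a polynomial $\tilde y$, and $B\tilde y=v'\in\Lambda$ is constant with $v'_0=1$. The identity

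$$\tilde y-y^0=J(v'-v)+\Pi(\tilde y-y^0)$$

gives the required representation of $x$. By (11) and compactness, (9) holds for small rational $\varepsilon>0$. Such an $\varepsilon$ is found by Tarski's algorithm.

3) By (10), the optimal value equals

$$\inf\{c_1v_1+\dots+c_qv_q:\ v\in D,\ v_0=1\},$$

which is computed by quantifier elimination. If it is finite, add to each $X(t)$ the equation stating that the objective takes this value. Then apply statements 1) and 2) to the new problem. ∎

For example, let $A(t)$ be a polynomial matrix over $k$. One can decide whether $\dot\zeta=A(t)\zeta$, with a constant uncertain parameter $t$ in a bounded semialgebraic set, has a polynomial Lyapunov matrix $P(t)\succeq I$ with $A^\top P+PA\preceq0$. This includes the marginally stable case, to which the theorem of [1] does not apply.

For rational decision rules, boundedness is not needed.

**Corollary.** *For any $T$ and convex sets $X(t)$ that are semialgebraic over $k$, one can decide whether there is a rational map $x$, with a denominator that has no zeros on $T$, such that $x(t)\in X(t)$ for all $t\in T$.*

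P r o o f. Let $(g_{i0},g_i)$ be the generating sections of $\hat K$ given by theorem 3. Then $g_{i0}\ge0$ on $T$. If $x'/x_0$ is a solution, then $(x_0^2,x_0x')$ is a section, so the $g_{i0}$ have no common zero on $T$. Conversely, if they have no common zero on $T$, then $\sum g_i/\sum g_{i0}$ is a solution. The absence of a common zero is decidable. ∎

Take $n=1$, with $X(t)=(0,\infty)$ on one set and $X(t)=(-\infty,0)$ on another. Clearing the denominator by its square, we recover the decidability of polynomial separation [8].

## A strong dual formulation based on the regularised problem

The ordinary Lagrangian dual, whose multipliers are measures on $T$, gives bounds that are also valid for continuous decision rules. It can therefore have a positive gap. For instance, minimise $x(2)$ subject to $(t-2)x(t)=0$ and $x(t)\ge-1$ on $T=[0,1]\cup\{2\}$. The only feasible polynomial is $0$, whereas a continuous rule attains the value $-1$.

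Suppose that $T$ is bounded, problem (1) is feasible, and the sets $X(t)$ are closed, as they are in (2). With the output of theorem 4, put

$$Y(t)=\{\eta:x^0(t)+G^0(t)\eta\in X(t)\},$$

$$\Theta=\operatorname{cl}\{(t,a):\ t\in T,\ \ 1+a^\top\eta\ge0\ \ \forall\eta\in Y(t)\}.$$

By (9), $\|a\|\le1$ on $\Theta$. Thus $\Theta$ is a non-empty compact semialgebraic set, and it is computable. By the bipolar theorem and continuity, problem (1) is equivalent to the linear problem

$$\inf_{y\ \text{admissible}}\ c(x^0)+c(G^0y),\quad\text{s. t. }1+a^\top y(t)\ge0\ \ \forall(t,a)\in\Theta. \tag{12}$$

The index set of (12) is compact, and no constraint is active at $y=0$. It is the counterpart of the regularised problem in [7]. Its dual, over finite non-negative Borel measures $\mu$ on $\Theta$, is

$$\max_\mu\ c(x^0)-\mu(\Theta),\quad\text{s. t. }\int_\Theta a^\top y(t)\,d\mu=c(G^0y)\ \text{ for all admissible }y. \tag{13}$$

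**Theorem 5** [strong duality]. *Under the assumptions of theorem 4, let the sets $X(t)$ be closed. Let $c$ be any linear functional for which problem (1) has a finite optimal value. Then problem (13) has an optimal solution, and the two optimal values coincide.*

P r o o f. Integrating the constraints of (12) shows that the dual value does not exceed the primal value.

Write the primal value as $c(x^0)-\gamma$, where $\gamma\ge0$. For an admissible $y$, put $f_y(t,a)=-a^\top y(t)$. If $f_y\le1$ on $\Theta$, then $y$ is feasible, so $-c(G^0y)\le\gamma$. By homogeneity,

$$-c(G^0y)\le\gamma\max\{0,\max_\Theta f_y\}\quad\text{for all admissible }y.$$

Hence $f_y\mapsto-c(G^0y)$ is a well-defined linear functional on a subspace of the continuous functions on $\Theta$. By the Hahn–Banach theorem, it has an extension dominated by $f\mapsto\gamma\max\{0,\max_\Theta f\}$. The extension is non-positive on non-positive functions, and its value at $1$ is at most $\gamma$. By the Riesz theorem, it is given by a measure $\mu\ge0$ with $\mu(\Theta)\le\gamma$. This measure is feasible in (13) and attains the primal value. ∎

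The objects $x^0$, $G^0$ and $\Theta$ do not depend on $c$. Like the implicit dual in [7], problem (13) uses the output of the regularisation. Unlike Ramana's dual [6], it is not written directly from the original data.

## Conclusion

Regularisation by immobile indices remains finite when the unknowns are polynomials of unrestricted degree, provided that the indices are taken over the function fields of subvarieties of the parameter space. For convex semialgebraic constraints with real algebraic data on a bounded parameter set, this gives a feasibility test and an equivalent problem satisfying a uniform Slater condition. It also gives exact optimal values for algebraic linear objectives in the constant unknowns and, for closed constraints, a strong dual problem.

The procedure contains unbounded searches, and we have proved no estimate of its running time. The results do not cover constraints on derivatives of the unknowns, and theorem 4 does not cover unbounded parameter sets. A natural next step is to obtain explicit complexity bounds for a fixed number of parameters.
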